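\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Eo}{\mathcal{E}_o}
\newcommand{\hEo}{\widehat{\mathcal{E}}_o}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}
\renewcommand\theenumi{(\roman{enumi})}
\renewcommand\labelenumi{\theenumi}

\begin{document}
\title{Admissibility of SURE in Linear and Convex Variational Deconvolution: A Half-Gain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper deals with the restoration of data degraded by a known periodic convolution and a white Gaussian noise of known variance. Pesquet, Benazza-Benyahia and Chaux calculated the mean square deviation between Stein's unbiased risk estimate (SURE) and the error actually committed on the observable frequencies. We ask when another estimate of this error can lower the deviation for all signals at once. If none can, SURE is called admissible. Two complete answers are obtained for methods whose parameters are fixed in advance. Firstly, we determine all the linear estimators whose SURE is admissible. For a filter, the real part of the end-to-end gain must lie in $[1/2,1]$ at every retained frequency, and be equal to $1$ at no more than four of them. Secondly, we consider least squares with a convex penalty which is invariant along a subspace and coercive modulo this subspace. SURE is then admissible if and only if the subspace has dimension at most four and the estimator is the midpoint of the inverse-filtered data and a posterior mean, the prior being possibly improper. SURE is thus admissible for some estimators in every dimension, but never for a nonzero $\ell^1$ or total variation penalty. An explicit improvement is given for filters whose gain falls below one half.
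\end{abstract}

\section{Introduction}
A restored signal or image is more useful when it comes with an assessment of its error. Under Gaussian noise, the usual assessment is Stein's Unbiased Risk Estimate (SURE) \cite{Stein81}. It underlies well-known wavelet denoising methods \cite{DJ95}, including those built on a Linear Expansion of Thresholds (LET) \cite{BL07}, and it has been carried over to deconvolution \cite{Eldar09,PBC09,GEE11}. In the latter context it may be unreliable, since it involves a division by the frequency response of the blur \cite{Lucka18}. Pesquet, Benazza-Benyahia and Chaux \cite{PBC09} quantified this effect. They derived the variance of the difference between SURE and the realized error, and used it to decide which frequencies should be discarded. Related variance formulas for denoising can be found in \cite{Stein81,BZ21}. Their calculation leads to a question: for a given restoration method and a given frequency cut-off, is this variance a price that has to be paid, or does some other estimate of the error do better whatever the signal?

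In statistics, questions of this kind belong to loss estimation, which is surveyed in \cite{FW12}. The closest earlier work is that of Johnstone \cite{Johnstone88}. In white noise, he showed that the SURE of the identity estimator is admissible in dimension at most four. From dimension five on, he improved it, as well as the SURE of the James--Stein estimator. Lele \cite{Lele93} gave sufficient conditions for the admissibility of Bayesian loss estimates. Improved estimates have also been constructed for various shrinkage rules \cite{LB89,FS03}, for the Lasso \cite{NW15}, and in matrix problems \cite{MS19,Matsuda24}. The main tool for improving SURE in this literature is a differential inequality \cite[Eq.~(2.13)]{FW12}, which is a sufficient condition only. For the estimation of the signal itself, admissible linear rules were classified by Cohen \cite{Cohen66}, and Brown \cite{Brown71} related admissibility to the recurrence of a diffusion. We know of no classification of the estimators whose SURE is admissible, even among linear ones.

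We provide such a classification for all linear estimators, and for convex variational estimators whose penalty is coercive modulo a subspace of invariance. Two obstructions appear, and we prove that there are no others in these classes. The first one extends Johnstone's threshold of four dimensions. The second one is already present in dimension one: the estimator must not shrink the data by more than one half, in a sense made precise below. The differential inequality cannot detect it. For the Wiener-like filter of \cite{PBC09} with parameter $\lambda>0$, the outcome is a simple rule: SURE is admissible exactly when the frequencies where the blur has modulus less than $\sqrt{\lambda}$ have been discarded.

Section~\ref{se:problem} describes the model. Section~\ref{se:stein} relates admissibility to a stationary Fokker--Planck equation. The two classifications are stated in Section~\ref{se:main}, and an explicit improvement for filters is given in Section~\ref{se:improved}. Section~\ref{se:case} applies these results to estimators used in \cite{PBC09}, and Section~\ref{se:conclu} concludes. Proofs are gathered in the appendices, and Table~\ref{tab:not} lists the main symbols.

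\begin{table}[h]
\caption{Notations.\label{tab:not}}
\centering
\begin{tabular}{|l|l|}
\hline
Variable & Definition\\ \hline
$H$, $\gamma$ & frequency response of the blur, noise variance\\ \hline
$\chi$, $\QQ$, $\HH$ & cut-off, retained frequencies, observable subspace\\ \hline
$\theta$ & observable part of the signal\\ \hline
$x$, $\Sigma$ & inverse-filtered data and their covariance\\ \hline
$p_\theta$, $\E_\theta$ & density of $x$ and associated expectation\\ \hline
$\widehat s(x)=x+g(x)$ & restored signal\\ \hline
$\Eo$, $\hEo$ & realized observable error and its SURE\\ \hline
$c$, $C$ & positive constants, which may change from line to line\\ \hline
\end{tabular}
\end{table}

\section{Problem statement}\label{se:problem}
\subsection{Background}
We use the model of \cite{PBC09}. An unknown real field $s$, defined on a rectangular grid of $D$ points, is observed through $r=h*s+n$. The convolution is periodic, $n$ is a zero-mean white Gaussian noise with variance $\gamma>0$, and both the real kernel $h$ and $\gamma$ are known. The discrete Fourier transforms of $r$, $h$, $s$ are $R$, $H$, $S$, normalized so that $\|r\|^2=D^{-1}\sum_\pp|R(\pp)|^2$.

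For a fixed cut-off $\chi\ge0$, the set $\QQ=\{\pp : |H(\pp)|>\chi\}$ is supposed to be nonempty. Let $\HH$ be the space of real fields whose Fourier transform vanishes outside $\QQ$. We identify it with $\RR^q$, where $q=\operatorname{card}(\QQ)$, by means of an orthonormal basis. Let $\theta$ be the projection of $s$ onto $\HH$, and let $x\in\HH$ have Fourier coefficients $R(\pp)/H(\pp)$ on $\QQ$. Then $x$ is Gaussian with mean $\theta$, and its covariance $\Sigma$ is the filter on $\HH$ with response $\gamma|H(\pp)|^{-2}$.

\subsection{Considered estimators and risk estimates}
The following condition is in force throughout.
\begin{assum}\label{as:lip}
The restored signal is $\widehat s(x)=x+g(x)$, where $g\colon\HH\to\HH$ is a fixed Lipschitz map.
\end{assum}
The realized observable error and its SURE are
\begin{equation}\label{eq:sure}
\Eo=\frac1D\|\widehat s(x)-\theta\|^2,\qquad
\hEo=\frac1D\big(\|g(x)\|^2+2\dv(\Sigma g)(x)+\tr\Sigma\big).
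\end{equation}
These are the quantities of \cite[Section~V]{PBC09}, where $\mathsf{Var}[\Eo-\hEo]=\E[(\Eo-\hEo)^2]$ is calculated for frame-based estimators. We say that $\hEo$ is \emph{inadmissible} if some measurable function $\delta(r)$ satisfies
\begin{equation}\label{eq:dom}
\E[(\Eo-\delta(r))^2]\le\mathsf{Var}[\Eo-\hEo]
\end{equation}
for every deterministic $s$, with strict inequality for some $s$. Otherwise $\hEo$ is \emph{admissible}. Inequality \eqref{eq:dom} carries over to any random $s$ independent of the noise. Note that this property concerns the assessment of $\widehat s$, and not the quality of $\widehat s$ itself.

\section{Stein-like identities and a Bayesian criterion}\label{se:stein}
Since changes of coordinates will be needed, we work with a general \emph{triple} $(\Sigma,a,b)$. Here $\Sigma$ and $a$ are symmetric positive definite matrices and $b$ is a Lipschitz vector field. Set
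\[
\cL f=\tr(a\nabla^2f)+\ip{b}{\nabla f},\qquad
\cL^*m=\tr(a\nabla^2m)-\dv(mb).
\]
Let $p_\theta$ be the Gaussian density with mean $\theta$ and covariance $\Sigma$. With $\xi=\Sigma^{-1}(x-\theta)$, define
\begin{equation}\label{eq:w}
w_\theta=\frac{\cL^*p_\theta}{p_\theta}
=\ip{\xi}{a\xi}-\tr(a\Sigma^{-1})+\ip{b}{\xi}-\dv b .
\end{equation}
As $b$ is Lipschitz, we have, for almost every $x$ and every $\theta$,
\begin{equation}\label{eq:wbounds}
w_\theta(x)\ge c\|\theta\|^2-C(1+\|x\|^2),\qquad
\E_\theta[w_\theta^2]\le C(1+\|\theta\|^2).
\end{equation}
The restoration problem corresponds to
\begin{equation}\label{eq:triple}
a=\Sigma^2,\qquad b=2\Sigma g .
\end{equation}
Indeed, \eqref{eq:sure} and \eqref{eq:w} then give $w_\theta=D(\Eo-\hEo)$. Replacing $\hEo$ by $\hEo-\phi(x)/D$ therefore changes the mean square deviation by $\cD_\theta(\phi)/D^2$, where
\begin{equation}\label{eq:D}
\cD_\theta(\phi)=\E_\theta[(\phi+w_\theta)^2]-\E_\theta[w_\theta^2]\in(-\infty,+\infty].
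\end{equation}
If $\phi$ is twice continuously differentiable with polynomially bounded derivatives, integration by parts yields
\begin{equation}\label{eq:johnstone}
\E_\theta[\phi w_\theta]=\E_\theta[\cL\phi],\qquad
\cD_\theta(\phi)=\E_\theta[\phi^2+2\cL\phi].
\end{equation}
In white noise, this is the identity used in \cite{Johnstone88,FW12}.

We call \emph{improvement} of a triple any measurable $\phi$, not zero almost everywhere, such that $\cD_\theta(\phi)\le0$ for all $\theta$. Two elementary facts will be used.

\begin{rem}\label{re:red}\
\begin{enumerate}
\item $\hEo$ is inadmissible if and only if the triple \eqref{eq:triple} has an improvement. Indeed, an improvement satisfies $\cD_\theta(\phi/2)\le-\E_\theta[\phi^2]/4<0$. Conversely, let $\delta$ dominate $\hEo$. For $s\in\HH$, the discarded part of $r$ is a pure noise independent of $x$. The average $\bar\delta(x)$ of $\delta$ over this noise satisfies $\E[(\Eo-\delta)^2]=\E[(\Eo-\bar\delta)^2]+\E[(\delta-\bar\delta)^2]$. If $\bar\delta=\hEo$ a.e., this forces $\delta=\hEo$ a.e., which is excluded. Hence $D(\hEo-\bar\delta)$ is an improvement.
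\item Let $P$ be a surjective linear map such that $Pb(x)=b'(Px)$. If $\phi'$ is an improvement of $(P\Sigma P^\top,PaP^\top,b')$, then $\phi'\circ P$ is an improvement of $(\Sigma,a,b)$. Indeed, $\cL(f\circ P)=(\cL'f)\circ P$ for test functions $f$, so that \eqref{eq:johnstone} gives $\E_\theta[w_\theta\mid Px]=w'_{P\theta}(Px)$. In particular, any linear coordinates may be used.
\end{enumerate}
\end{rem}

A \emph{$\Sigma$-mixture} is an everywhere finite function $m=\int p_\theta\,\pi(d\theta)$, where the prior $\pi$ is a nonzero positive measure, possibly of infinite mass. Such a function is a Gaussian times a Laplace transform. It therefore extends to an entire function, it determines $\pi$, and $\log m(x)+\ip{x}{\Sigma^{-1}x}/2$ is convex. Posterior expectations satisfy
\begin{equation}\label{eq:post}
\E_\pi[\theta\mid x]=x+\Sigma\nabla\log m(x),\qquad
\E_\pi[w_\theta(x)\mid x]=\frac{\cL^*m(x)}{m(x)} .
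\end{equation}
We write $I(m)=\int(\cL^*m)^2/m$. The next result adapts the complete class arguments of \cite{Stein55,Sacks63,Brown71} and the method of Blyth \cite{Blyth51} (see Appendix~\ref{a:bayes}).

\begin{prop}\label{p:bayes}
Consider any triple.
\begin{enumerate}
\item If it has no improvement, then some $\Sigma$-mixture $m$ satisfies $\cL^*m=0$ almost everywhere.
\item If $m$ is a $\Sigma$-mixture with $\int(1+\|x\|^2)m<\infty$, then every improvement satisfies $\int\phi^2m\le4I(m)$.
\end{enumerate}
\end{prop}
By \eqref{eq:post}, the equation $\cL^*m=0$ means that the unbiased estimate $\hEo$ is also the posterior expectation of $\Eo$. So the diffusion generated by $\cL$ must have a stationary density which is spread out enough to contain the noise. This is the origin of the half-gain rule.

\section{Admissibility of the risk estimate}\label{se:main}
\subsection{Case of linear estimators}
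No symmetry of the estimator, and no commutation with the blur, is assumed in the following statement (see Appendix~\ref{a:linear}).

\begin{prop}\label{p:linear}
Let $\widehat s(x)=Wx$, where $W$ is any real $q\times q$ matrix, and let $K=\Sigma(\mathrm{Id}-W)$. Then $\hEo$ is admissible if and only if the three following conditions hold:
\begin{enumerate}
\item\label{c:1} no eigenvalue of $K$ has a negative real part;
\item\label{c:2} the sizes $d_j$ of the complex Jordan blocks of $K$ whose eigenvalue has zero real part satisfy $\sum_jd_j^2\le4$;
\item\label{c:3} for every $v\in\RR^q$,
\[
\int_0^\infty\|\Sigma e^{-tK^\top}v\|^2\,dt\ \ge\ \ip{v}{\Sigma v},
\]
the integral being allowed to be infinite.
\end{enumerate}
\end{prop}

A \emph{filter} is an estimator of the form $\widehat S(\pp)=W(\pp)R(\pp)/H(\pp)$ on $\QQ$, with $W(-\pp)=(W(\pp))^*$. Thus $W(\pp)$ is the gain from $s$ to $\widehat s$. In this case, $K$ and $\Sigma$ are diagonal in the Fourier basis. Under Condition~\ref{c:1}, Condition~\ref{c:3} reduces to $2(1-\re W(\pp))\le1$. Hence the SURE of a filter is admissible if and only if
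\begin{equation}\label{eq:half}
\boxed{\ \tfrac12\le\re W(\pp)\le1\ \text{ for all }\pp\in\QQ,
\qquad\operatorname{card}\{\pp\in\QQ:\re W(\pp)=1\}\le4 .\ }
\end{equation}

\begin{rem}\
\begin{enumerate}
\item Johnstone's result for the identity is the case $W=\Sigma=\mathrm{Id}$. For a symmetric $W$ in white noise, the eigenvalues must lie in $[1/2,1]$, at most four being equal to $1$. Cohen's condition \cite{Cohen66} for the admissibility of $Wx$ itself is that they lie in $[0,1]$, at most two being equal to $1$.
\item If $\mathrm{Id}\preceq W+W^\top\prec2\,\mathrm{Id}$, then $\hEo$ is admissible for every blur and in every dimension. Indeed, $M=K\Sigma+\Sigma K^\top$ satisfies $0\prec M\preceq\Sigma^2$. By Lyapunov's theorem, the eigenvalues of $K$ have positive real parts and $\Sigma=\int_0^\infty e^{-tK}Me^{-tK^\top}dt$, which yields Condition~\ref{c:3}.
\item When the eigenvalues of $K$ have positive real parts, some Gaussian density $\mu$ satisfies $\cL^*\mu=0$. For $\phi$ as in \eqref{eq:johnstone}, we then have $\int(\phi^2+2\cL\phi)\mu=\int\phi^2\mu$. The classical inequality $\phi^2+2\cL\phi\le0$ has therefore no nonzero solution of this kind, even when Condition~\ref{c:3} fails and $\hEo$ is inadmissible.
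\end{enumerate}
\end{rem}

\subsection{Case of variational estimators}
Let $\underline r$ be the projection of $r$ onto $\HH$. We now consider
\begin{equation}\label{eq:var}
\widehat s(x)=\operatorname*{arg\,min}_{u\in\HH}\ \frac{\|\underline r-h*u\|^2}{2\gamma}+J(u),
\end{equation}
where the first term equals $\ip{x-u}{\Sigma^{-1}(x-u)}/2$.
\begin{assum}\label{as:J}
The function $J\colon\HH\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. There is a subspace $\mathcal N$ of $\HH$ such that $J$ is invariant under translations by $\mathcal N$, and $J(u)\to\infty$ as $\operatorname{dist}(u,\mathcal N)\to\infty$.
\end{assum}
This covers nonnegative quadratic forms and seminorms, with $\mathcal N$ equal to their kernel. The map \eqref{eq:var} is a proximity operator in the metric $\Sigma^{-1}$, so Assumption~\ref{as:lip} holds. We obtain the following characterization (see Appendix~\ref{a:var}).

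\begin{prop}\label{p:var}
Under Assumption~\ref{as:J}, the SURE of \eqref{eq:var} is admissible if and only if $\dim\mathcal N\le4$ and
\begin{equation}\label{eq:mid}
\forall x\in\HH,\qquad\widehat s(x)=\tfrac12\big(x+\E_\pi[\theta\mid x]\big)
\end{equation}
for the (possibly improper) prior $\pi$ of some $\Sigma$-mixture. Moreover, \eqref{eq:mid} implies that $J$ is finite and real analytic on $\HH$, and that $\nabla^2J\preceq\Sigma^{-1}$ everywhere.
\end{prop}

\begin{rem}\
\begin{enumerate}
\item A nonzero seminorm is not differentiable at the origin. SURE is therefore inadmissible for every $\ell^1$ or total variation penalty which is not identically zero on $\HH$, whatever the blur, the dimension and the positive regularization parameter.
\item For the Tikhonov penalty $J(u)=\|Lu\|^2/(2\gamma)$, with $L$ linear on $\HH$, SURE is admissible if and only if $\dim\ker L\le4$ and $\|Lu\|\le\|h*u\|$ for all $u\in\HH$. Necessity is contained in the proposition. For sufficiency, diagonalize the two quadratic forms simultaneously. Then $2\widehat s(x)-x$ multiplies each coordinate by a number in $[0,1]$, and it is the posterior mean for a product of Gaussian, flat or point priors.
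\item Posterior means are known to solve penalized least squares problems \cite{Gribonval11}. In \eqref{eq:mid}, it is the reflected operator $2\widehat s-\mathrm{Id}$ which has to be a posterior mean.
\end{enumerate}
\end{rem}

\section{Improved estimation of the risk}\label{se:improved}
For a filter whose gain falls below one half, a better estimate costs one more sum over the frequencies. Let $\QQ_-=\{\pp\in\QQ:\re W(\pp)<1/2\}$ and
\begin{equation}\label{eq:T}
T=\frac1D\sum_{\pp\in\QQ_-}\frac{1-2\re W(\pp)}{|H(\pp)|^2}\Big(\gamma-\frac{|R(\pp)|^2}{D}\Big),
\qquad T_+=\max(T,0).
\end{equation}
The correction $T_+$ is active when the weighted periodogram on $\QQ_-$ lies below the noise level. Its effect is as follows (see Appendix~\ref{a:improved}).

\begin{prop}\label{p:improved}
Let $\widehat s$ be a filter with $\QQ_-\ne\emptyset$. For every $s$,
\begin{equation}\label{eq:gain}
\E[(\Eo-\hEo-T_+)^2]\le\mathsf{Var}[\Eo-\hEo]-\E[T_+^2]<\mathsf{Var}[\Eo-\hEo].
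\end{equation}
If $S$ vanishes on $\QQ_-$, then the first inequality is an equality, and the contribution of $\QQ_-$ to $\mathsf{Var}[\Eo-\hEo]$ is
\[
\E[T^2]=\frac{2\gamma^2}{D^2}\sum_{\pp\in\QQ_-}\frac{(1-2\re W(\pp))^2}{|H(\pp)|^4}.
\]
In that case, with $Z$ standard Gaussian,
\begin{equation}\label{eq:c0}
\E[T_+^2]\ge c_0\,\E[T^2],\qquad c_0=\tfrac12\E[(1-Z^2)_+^2]=0.1987\ldots
\end{equation}
Equality holds in \eqref{eq:c0} when $\QQ_-$ has a single element.
\end{prop}

So, on a low-gain band containing no signal, more than $19\%$ of the variance due to this band is removed, whatever the blur and the size of the data. By comparison, Johnstone's correction $2(q-4)/\|x\|^2$ for the identity in unit white noise removes a fraction less than $2/q$ at $\theta=0$.

The correction differs from a truncation of $\hEo$ at zero. For example, if $q=2$, $|H|=1$ and the two gains are $0.4$ and $0.9$, then $\hEo\ge0.6\,\gamma/D$ for all data, and yet \eqref{eq:gain} applies.

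\section{Case study}\label{se:case}
The estimators of \cite{PBC09} are built from analysis vectors $\varphi_\ell$, synthesis vectors $\widetilde\varphi_\ell$ (projected here onto $\HH$) and scalar functions $\Theta_\ell$:
\begin{equation}\label{eq:frame}
\widehat s=\sum_\ell\Theta_\ell\big(\ip{\underline r}{\varphi_\ell}\big)\,\widetilde\varphi_\ell
=\sum_\ell\Theta_\ell\big(\ip{x}{u_\ell}\big)\,\widetilde\varphi_\ell .
\end{equation}
The sum is finite, and $u_\ell\in\HH$ has Fourier coefficients $(H(\pp))^*\Phi_\ell(\pp)$ on $\QQ$, where $\Phi_\ell$ is the transform of $\varphi_\ell$. The cross-correlations of \cite{PBC09} are $\overline\gamma_\ell=\ip{u_\ell}{\Sigma\widetilde\varphi_\ell}/\gamma$. When the $\Theta_\ell$ are linear, Proposition~\ref{p:linear} decides admissibility for any pair of families.

\subsection{Choice of the cut-off for the Wiener-like filter}
In \cite{PBC09}, the data are prefiltered by $H^*/(|H|^2+\lambda)$ and then processed in a pair of dual frames. When each $\Theta_\ell$ is the identity, the result is the filter with gain
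\[
W(\pp)=\frac{|H(\pp)|^2}{|H(\pp)|^2+\lambda}.
\]
For a fixed $\lambda>0$, \eqref{eq:half} shows that $\hEo$ is admissible if and only if
\[
\forall\pp\in\QQ,\qquad|H(\pp)|^2\ge\lambda .
\]
This is secured by $\chi\ge\sqrt\lambda$. The unbiased estimate is then the posterior expected error for the centered stationary Gaussian prior with spectrum $\frac\gamma2(\lambda^{-1}-|H(\pp)|^{-2})$ on $\QQ$. If a frequency with $|H(\pp)|^2<\lambda$ is retained, this spectrum would have to be negative, and Proposition~\ref{p:improved} supplies a better estimate.

\subsection{Example of LET functions}
With the nonlinearity of \cite{BL07}, the functions used in \cite{PBC09} read
\begin{equation}\label{eq:let}
\Theta_\ell(\rho)=\alpha_\ell\rho+\beta_\ell\rho\exp\big(-(\rho/t_\ell)^8\big),\qquad t_\ell>0 .
\end{equation}
The estimator \eqref{eq:frame} is in general neither linear nor variational, but Proposition~\ref{p:bayes} still applies (see Appendix~\ref{a:let}).

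\begin{prop}\label{p:let}
Let $\widehat s$ be given by \eqref{eq:frame} and \eqref{eq:let}, with fixed parameters. Assume that, for some $\ell_0$, the sum of $\beta_\ell\overline\gamma_\ell$ over the indices $\ell$ such that $u_\ell/t_\ell=\pm u_{\ell_0}/t_{\ell_0}$ is nonzero. Then $\hEo$ is inadmissible.
\end{prop}
If no two vectors $u_\ell$ are proportional, it is thus enough that $\beta_\ell\overline\gamma_\ell\ne0$ for a single $\ell$.

\section{Conclusions}\label{se:conclu}
We have determined when SURE can be uniformly improved as an estimate of the realized deconvolution error, for all linear estimators and for the variational estimators satisfying Assumption~\ref{as:J}. In these classes, admissibility is possible in every dimension, but only for estimators which shrink moderately. For the Wiener-like filter, this ties the frequency cut-off to the regularization parameter.

The restoration parameters were fixed throughout, whereas in \cite{PBC09} the cut-off and the LET weights are selected from the data. That situation is not covered here. We have also not decided whether the hyperbolic tangent nonlinearity of \cite{PBC09} can lead to an admissible SURE.

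\appendices
\section{Proof of Proposition \ref{p:bayes}}\label{a:bayes}
We start with (ii). By \eqref{eq:D}, an improvement satisfies $\E_\theta[\phi^2]\le4\E_\theta[w_\theta^2]$. The prior of $m$ has finite mass and finite second moment, so \eqref{eq:wbounds} allows us to use Fubini's theorem. Integrating $\cD_\theta(\phi)\le0$ gives
\[
\int\phi^2m\le-2\int\phi\,\cL^*m\le2\Big(\int\phi^2m\Big)^{1/2}I(m)^{1/2}.
\]
The left-hand side is finite, and (ii) follows.

To prove (i), we first construct mixtures for which $I$ is small. Fix $\epsilon>0$ and let $\theta_0=0$. In $L^2(p_0)$, the sets $\{\cD_\theta\le0\}$ and $\{\cD_0\le-\epsilon\}$ are convex. They are closed by Fatou's lemma, hence weakly closed, and the last one is bounded. Their intersection is empty, since there is no improvement. By weak compactness, there are $\theta_1,\dots,\theta_k$ such that no $\phi$ satisfies both $\cD_0(\phi)\le-\epsilon$ and $\cD_{\theta_j}(\phi)\le0$ for $1\le j\le k$.

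Consider the vectors of $\RR^{k+1}$ which dominate $(\cD_0(\phi)+\epsilon,\cD_{\theta_1}(\phi),\dots,\cD_{\theta_k}(\phi))$ for some $\phi$. They form a nonempty convex set disjoint from the negative orthant. Separation gives $\lambda_0,\dots,\lambda_k\ge0$, not all zero, such that
\[
\sum_{j=0}^k\lambda_j\cD_{\theta_j}(\phi)\ge-\lambda_0\epsilon
\]
whenever all the $\cD_{\theta_j}(\phi)$ are finite. Take $m=\sum_j\lambda_jp_{\theta_j}$ and $\phi=-\cL^*m/m$, which grows at most quadratically. We get $I(m)\le\lambda_0\epsilon\le\epsilon\,m(0)/p_0(0)$. As $I$ is homogeneous of degree one, there is a sequence of $\Sigma$-mixtures with $m_i(0)=1$ and $I(m_i)\to0$.

We next show that this sequence is locally bounded. The function $f_i=\log m_i+\ip{x}{\Sigma^{-1}x}/2$ is convex and vanishes at $0$, and $\Sigma\nabla f_i$ is the posterior mean. By \eqref{eq:wbounds}, \eqref{eq:post} and Jensen's inequality,
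\begin{equation}\label{eq:coerc}
\frac{\cL^*m_i}{m_i}\ge c\|\nabla f_i\|^2-C(1+\|x\|^2)\quad\text{a.e.}
\end{equation}
Suppose that $f_i(x_i)\to\infty$ along a subsequence, with $\|x_i\|\le\varrho$. By convexity, $f_i\ge f_i(x_i)$ on one half of the unit ball centered at $x_i$. There, $\|\nabla f_i\|\ge f_i(x_i)/(\varrho+1)$, because $f_i(x)\le\ip{\nabla f_i(x)}{x}$. So both $m_i$ and $\cL^*m_i/m_i$ tend to infinity uniformly on sets of fixed volume. This contradicts $I(m_i)\to0$.

The functions $e^{f_i}$ are thus Laplace transforms of probability measures, and they are uniformly bounded on every ball. These measures are tight, and exponentials are uniformly integrable with respect to them. Along a subsequence, $m_i$ therefore converges, pointwise and locally boundedly, to a $\Sigma$-mixture $m$. By the Cauchy--Schwarz inequality, $\cL^*m_i\to0$ in $L^1_{\rm loc}$. Hence $\cL^*m=0$ as a distribution. Since $m$ is smooth and $b$ is Lipschitz, this holds almost everywhere.

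\section{A sufficient condition with flat directions}\label{a:flat}
The sufficiency parts of Propositions \ref{p:linear} and \ref{p:var} rest on the next lemma. Subscripts $y$ and $z$ refer to blocks in coordinates $x=(y,z)\in\RR^{q-d}\times\RR^d$, and either block may be absent.

\begin{lem}\label{l:flat}
Let $m(x)=m_0(y)$ satisfy $\cL^*m=0$, where $m_0$ is a $\Sigma_{yy}$-mixture such that $\int e^{c\|y\|}m_0<\infty$ for some $c>0$. Assume that the field $b^\dagger=2a\nabla\log m-b$ satisfies
\[
\|b^\dagger_y(x)\|\le C(1+\|y\|),\qquad b^\dagger_z(x)=Az,
\]
where either $d\le4$ and $A^\top=-A$, or $d=2$ and $A(z_1,z_2)=(z_2,0)$. Then the triple has no improvement.
\end{lem}

\begin{proof}
For $d=0$ this is Proposition~\ref{p:bayes}(ii). For $d\ge1$, we cut off $m$ slowly in the direction $z$. We also apply a small exponential tilt in $y$, which cancels the first-order effect of the correlation between the two blocks.

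\emph{Step 1: the cut-off.} For $\zeta\in\RR^d$, let $\tau=1+\|\zeta\|^2$ in the first case and $\tau=(1+\zeta_1^2+\zeta_2^6)^{1/3}$ in the second one. In both cases,
\[
\|\nabla\tau\|\le C\tau^{1/2},\qquad\|\zeta\|^2\le C\tau^3,\qquad\operatorname{vol}\{\tau\le t\}\le Ct^2,
\]
and $\nabla^2\tau$, $\nabla^3\tau$, $\ip{A\zeta}{\nabla\tau}$ and $\nabla\ip{A\zeta}{\nabla\tau}$ are bounded. In the second case, this follows from $|\zeta_1|\le\tau^{3/2}$, $|\zeta_2|\le\tau^{1/2}$ and the homogeneity bound $|\partial_1^i\partial_2^j\tau|\le C\tau^{1-(3i+j)/2}$.

For $0<\eta<1$, set $\varrho=\eta^{-2/\eta}$ and
\[
\omega=-\eta\log\tau-6\log(1+\tau/\varrho),\qquad
\kappa=\frac\eta\tau+\frac1{\varrho+\tau}.
\]
Constants below do not depend on $\eta$. For $1\le j\le3$, the $j$-th derivative of $\omega$ with respect to $\tau$ is $O(\kappa\tau^{1-j})$. Since $\kappa\tau\le2$, we deduce that
\begin{equation}\label{eq:omega}
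\|\nabla\omega\|^2+\|\nabla^2\omega\|+\|\nabla^3\omega\|
+|\ip{A\zeta}{\nabla\omega}|+\|\nabla\ip{A\zeta}{\nabla\omega}\|\le C\kappa .
\end{equation}
As $\eta\to0$, $\omega\to0$ pointwise and $\nabla\omega\to0$ uniformly. Furthermore, $\kappa^2e^\omega\le2\Psi(\tau)$, where $\Psi(t)=\eta^2t^{-2-\eta}+t^{-\eta}(\varrho+t)^{-2}$ satisfies $0\le-\Psi'(t)\le3\Psi(t)/t$. The volume bound thus yields
\begin{equation}\label{eq:cost}
\int\kappa^2e^\omega\,d\zeta\le C\int_1^\infty t\,\Psi(t)\,dt
\le C\Big(\eta+\frac{\varrho^{-\eta}}{\eta}\Big)\le C\eta .
\end{equation}

\emph{Step 2: the mixture.} Let $B=\Sigma_{zy}\Sigma_{yy}^{-1}$ and $\Lambda=\Sigma_{zz}-B\Sigma_{yz}$. Let $\varepsilon$ be a centered Gaussian vector with covariance $\Lambda$ and density $p^\Lambda$. Define
\[
G(y,\zeta)=\omega(\zeta)+\ip{By}{\nabla\omega(\zeta)},\qquad
f(y,z)=\int e^{G(y,\zeta)}p^\Lambda(z-By-\zeta)\,d\zeta .
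\]
The density $p_\theta(y,z)$ is the product of the density of $y$ and of $p^\Lambda(z-By-(\theta_z-B\theta_y))$. Moreover, multiplying a $\Sigma_{yy}$-mixture by the exponential of a linear form gives another $\Sigma_{yy}$-mixture. Hence $mf$ is a $\Sigma$-mixture. For small $\eta$, it has finite mass and finite second moment. Indeed, $m_0$ has an exponential moment, $\nabla\omega$ is uniformly small, $e^\omega\le\varrho^6\tau^{-6}$, and $\int\tau^{-3}d\zeta<\infty$.

Since $\cL^*m=0$, we have $\cL^*(mf)=m\,\cL^\dagger f$, where $\cL^\dagger f=\tr(a\nabla^2f)+\ip{b^\dagger}{\nabla f}$.

\emph{Step 3: a bound on $\cL^\dagger f$.} Write $f=\E[e^\Phi]$, where $\Phi=G(y,\zeta)$ with $\zeta=z-By+\varepsilon$, and the expectation is over $\varepsilon$. With the derivatives of $\omega$ evaluated at $\zeta$,
\[
\nabla_z\Phi=\nabla_\varepsilon\Phi=\nabla\omega+\nabla^2\omega\,By,\qquad
\nabla_y\Phi=-B^\top\nabla^2\omega\,By .
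\]
Put $\kappa_y=(1+\|y\|)^2\kappa(\zeta)$. By \eqref{eq:omega}, the quantities $\nabla^2\Phi$, $\|\nabla\Phi\|^2$ and $\ip{b^\dagger_y}{\nabla_y\Phi}$ are $O(\kappa_y)$. The only other term in $e^{-\Phi}\cL^\dagger e^\Phi$ is $\ip{Az}{\nabla_z\Phi}$. As $z=\zeta+By-\varepsilon$, it equals
\[
\ip{A\zeta}{\nabla\omega}+\big\langle By,\nabla\ip{A\zeta}{\nabla\omega}\big\rangle
+\ip{ABy}{\nabla^2\omega\,By}-\ip{A\varepsilon}{\nabla_\varepsilon\Phi}.
\]
The first three terms are $O(\kappa_y)$ by \eqref{eq:omega}. For the last one, Gaussian integration by parts gives
\[
\E[e^\Phi\ip{A\varepsilon}{\nabla_\varepsilon\Phi}]
=\E[\tr(A\Lambda\nabla^2_\varepsilon e^\Phi)]=O(\E[\kappa_ye^\Phi]).
\]
Therefore $|\cL^\dagger f|\le C\,\E[\kappa_ye^\Phi]$. By the Cauchy--Schwarz inequality, $(\cL^\dagger f)^2/f\le C\,\E[\kappa_y^2e^\Phi]$.

\emph{Step 4: conclusion.} We integrate this bound against $m$, first with respect to $z$. For small $\eta$, \eqref{eq:cost} gives
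\[
I(mf)\le C\int\kappa^2e^\omega\Big(\int(1+\|y\|)^4e^{\ip{By}{\nabla\omega}}m_0(y)\,dy\Big)d\zeta\le C\eta .
\]
By Proposition~\ref{p:bayes}(ii), an improvement would satisfy $\int\phi^2mf\le C\eta$. Since $G\to0$ pointwise, Fatou's lemma shows that $\liminf_{\eta\to0}f\ge1$, and then that $\int\phi^2m=0$. This is impossible, because $m>0$.
\end{proof}

\section{Proof of Proposition \ref{p:linear}}\label{a:linear}
Here $b(x)=Fx$ with $F=-2K$. Choose coordinates $(y,z)$ in which $F=\operatorname{Diag}(F_1,F_0)$, where $F_1$ carries exactly the eigenvalues with negative real parts. Set
\[
Q_t=2\int_0^te^{uF}ae^{uF^\top}du,\qquad
\Gamma=2\int_0^\infty e^{uF_1}a_{yy}e^{uF_1^\top}du,
\]
so that
\begin{equation}\label{eq:lyap}
F_1\Gamma+\Gamma F_1^\top+2a_{yy}=0 .
\end{equation}
Condition~\ref{c:3} states that $\lim_{t\to\infty}\ip{v}{Q_tv}\ge\ip{v}{\Sigma v}$ for all $v$, a property which does not depend on the coordinates. The limit is infinite unless $v_z=0$. Hence Condition~\ref{c:3} is equivalent to $\Gamma\succeq\Sigma_{yy}$.

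\emph{Sufficiency.} Assume the three conditions. The centered Gaussian density $m_0$ with covariance $\Gamma$ is then a $\Sigma_{yy}$-mixture. The spectrum of $F_0$ lies on the imaginary axis, so $\tr F_0=0$. Together with \eqref{eq:lyap}, this shows that $m(x)=m_0(y)$ satisfies $\cL^*m=0$. Moreover,
\[
b_y^\dagger=\Gamma F_1^\top\Gamma^{-1}y,\qquad
b_z^\dagger=-F_0z-2a_{zy}\Gamma^{-1}y .
\]
The matrices $\Gamma F_1^\top\Gamma^{-1}$ and $-F_0$ have disjoint spectra. By solving a Sylvester equation, we can thus add a linear function of $y$ to $z$ so that $b_z^\dagger=-F_0z$ in the new coordinates.

By Condition~\ref{c:2}, either $F_0$ is diagonalizable over $\mathbb C$ and has size at most four, or it is a single Jordan block of size two. In the latter case its eigenvalue is real, hence zero. A real change of basis in $z$ therefore brings $-F_0$ to one of the two forms of Lemma~\ref{l:flat}, and $\hEo$ is admissible.

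\emph{Necessity of Conditions \ref{c:1} and \ref{c:2}.} We claim that, if one of them fails, then
\begin{equation}\label{eq:det}
\forall t\ge1,\qquad\det Q_t\ge ct^5 .
\end{equation}
In a complex Jordan basis of $F$, we have $a\succeq c\,\mathrm{Id}$. So $\det Q_t$ is at least a constant times the product, over the Jordan blocks $F_{(j)}$, of $\det\int_0^te^{uF_{(j)}}e^{uF_{(j)}^*}du$, where $F_{(j)}^*$ is the adjoint. Each factor is bounded below by its value at $t=1$. If the eigenvalue has a positive real part, the factor grows exponentially, as is seen by keeping only the integral over $[t-1,t]$. If the real part is zero, we keep only the last column of $e^{uF_{(j)}}$. The matrix then dominates the Gram matrix on $[0,t]$ of the monomials $u^i/i!$, $0\le i<d_j$, whose determinant is a positive multiple of $t^{d_j^2}$. This proves \eqref{eq:det}.

Let
\[
k_t(x)=(\det Q_t)^{-1/2}\exp\big(-\tfrac12\ip{e^{tF}x}{Q_t^{-1}e^{tF}x}\big).
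\]
Up to a constant, this is the transition density from $x$ to $0$ of the Ornstein--Uhlenbeck process generated by $\cL$. Thus $\partial_tk_t=\cL k_t$, and $k_t\le Ct^{-5/2}$ for $t\ge1$. Define the bounded positive functions
\[
\phi=\int_1^\infty t^{1/4}k_t\,dt,\qquad\psi=\int_1^\infty t^{-3/4}k_t\,dt .
\]
By the Cauchy--Schwarz inequality, $\phi^2\le\psi\int_1^\infty t^{5/4}k_t\,dt\le C\psi$. The Schwartz functions $\phi_N=\int_1^Nt^{1/4}k_t\,dt$ converge uniformly to $\phi$, and
\[
\cL\phi_N=N^{1/4}k_N-k_1-\frac14\int_1^Nt^{-3/4}k_t\,dt .
\]
Letting $N\to\infty$ in \eqref{eq:johnstone} gives $\E_\theta[\phi w_\theta]\le-\E_\theta[\psi]/4$. So $\cD_\theta(\epsilon\phi)\le(C\epsilon^2-\epsilon/2)\E_\theta[\psi]$, and $\epsilon\phi$ is an improvement for small $\epsilon>0$.

\emph{Necessity of Condition \ref{c:3}.} Suppose that $\Delta=\Gamma-\Sigma_{yy}$ is not positive semidefinite. By Remark~\ref{re:red}(ii), it suffices to improve the triple $(\Sigma_{yy},a_{yy},F_1y)$, to which the notation now refers. Choose $M\succ0$ with $\tr(M\Delta)<0$, and let $A\succ0$ solve $F_1^\top A+AF_1=-M$.

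For small $t>0$, we have $(tA)^{-1}\succ\Sigma_{yy}$. A suitable multiple $\phi$ of the centered Gaussian density with covariance $(tA)^{-1}-\Sigma_{yy}$ then satisfies
\[
\E_\theta[\phi]=\psi(\theta),\qquad\psi(\theta)=\exp(-t\ip{\theta}{A\theta}/2).
\]
Gaussian integration by parts gives $\E_\theta[\cL\phi]=\tr(N\nabla^2\psi)+\ip{F_1\theta}{\nabla\psi}$ where, by \eqref{eq:lyap},
\[
N=a_{yy}+\tfrac12(F_1\Sigma_{yy}+\Sigma_{yy}F_1^\top)=-\tfrac12(F_1\Delta+\Delta F_1^\top).
\]
Since $\tr(NA)=\tr(M\Delta)/2$, we obtain
\[
\E_\theta[\cL\phi]=\psi(\theta)\Big(-\frac t2\tr(M\Delta)+\frac t2\ip{\theta}{M\theta}+t^2\ip{A\theta}{NA\theta}\Big).
\]
For $t$ small enough, this is at least $c\,\psi(\theta)$ for all $\theta$. Also, $\E_\theta[\phi^2]\le\|\phi\|_\infty\psi(\theta)$. By \eqref{eq:johnstone}, $-\epsilon\phi$ is an improvement for small $\epsilon>0$.

\section{Proof of Proposition \ref{p:var}}\label{a:var}
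Let $V(x)$ be the minimum value in \eqref{eq:var}. This Moreau envelope is convex and differentiable, and its gradient $\nabla V=\Sigma^{-1}(x-\widehat s)$ is Lipschitz \cite[Chapter~12]{BC17}. Hence $b=-2a\nabla V$, a relation which is preserved by linear changes of coordinates.

Choose coordinates $(y,z)$ in which $\mathcal N=\{y=0\}$, so that $d=\dim\mathcal N$. After adding a linear function of $y$ to $z$, we may assume that $a_{zy}=0$. By Assumption~\ref{as:J} and convexity, $V(x)=V_0(y)$ with $V_0(y)\ge c\|y\|-C$. Setting $\mu=e^{-2V_0}$, we have
\begin{equation}\label{eq:split}
b_y=a_{yy}\nabla\log\mu(y),\qquad b_z=0 .
\end{equation}
Since $2\widehat s(x)-x=x-2\Sigma\nabla V(x)$, \eqref{eq:post} shows that \eqref{eq:mid} holds if and only if $e^{-2V}$ is a $\Sigma$-mixture. The prior of a mixture is unique, so that of $e^{-2V}$ must be invariant under translations in $z$. It is then the product of a measure in $y$ and the Lebesgue measure in $z$. Consequently, \eqref{eq:mid} holds if and only if $\mu$ is a $\Sigma_{yy}$-mixture.

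\emph{Sufficiency.} The function $m(x)=\mu(y)$ satisfies $\cL^*m=0$ and $b^\dagger=b$. If $\mu$ is a mixture and $d\le4$, Lemma~\ref{l:flat} applies with $A=0$.

\emph{Necessity.} Assume that $\hEo$ is admissible. By \eqref{eq:split} and Remark~\ref{re:red}(ii), neither of the triples $(\Sigma_{zz},a_{zz},0)$ and $(\Sigma_{yy},a_{yy},b_y)$ has an improvement. For the first one, $\det Q_t=ct^d$, and the construction following \eqref{eq:det} shows that $d\le4$.

For the second one, Proposition~\ref{p:bayes}(i) provides a $\Sigma_{yy}$-mixture $m_0$ such that the positive function $f=m_0/\mu$ satisfies $\dv(\mu\,a_{yy}\nabla f)=0$. We test this equation with $\sigma^2/f$, where $\sigma$ is smooth and compactly supported. The Cauchy--Schwarz inequality gives
\[
\int\sigma^2\|a_{yy}^{1/2}\nabla\log f\|^2\mu\le4\int\|a_{yy}^{1/2}\nabla\sigma\|^2\mu .
\]
Let $\sigma$ equal $1$ on larger and larger balls, with $\|\nabla\sigma\|_\infty\to0$. As $\mu$ is integrable, $f$ is constant. Thus $\mu$ is a mixture.

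\emph{Regularity of $J$.} Under \eqref{eq:mid}, $e^{-2V}$ is a $\Sigma$-mixture. So $V$ is analytic and $P=\Sigma^{-1}-\nabla^2V\succeq\Sigma^{-1}/2$. The map $\Sigma^{-1}\widehat s$ is the gradient of a strongly convex analytic function with Hessian $P$. Hence $\widehat s$ is a bijection of $\HH$ with an analytic inverse.

The optimality condition in \eqref{eq:var} states that $\xi\in\partial J(u)$ if and only if $u=\widehat s(u+\Sigma\xi)$. Therefore $\partial J(u)=\{\Sigma^{-1}(\widehat s^{\,-1}(u)-u)\}$ for every $u\in\HH$. It follows that $J$ is finite and analytic, with
\[
\nabla^2J=\Sigma^{-1}P^{-1}\Sigma^{-1}-\Sigma^{-1}\preceq\Sigma^{-1}.
\]

\section{Proof of Proposition \ref{p:improved}}\label{a:improved}
Split $\HH$ into the orthogonal subspaces $\HH_j$, of dimension $q_j\in\{1,2\}$, attached to the sets $\{\pp,-\pp\}$. The components $x_j$ of $x$ are independent, with means $\theta_j$ and covariances $\sigma_j^2\,\mathrm{Id}$, where $\sigma_j^2=\gamma|H(\pp)|^{-2}$. On $\HH_j$, $W$ is the sum of $\rho_j\,\mathrm{Id}$, with $\rho_j=\re W(\pp)$, and of a skew-symmetric map. Expanding \eqref{eq:sure} gives
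\begin{equation}\label{eq:blocks}
D(\Eo-\hEo)=\sum_j\Big((1-2\rho_j)(q_j\sigma_j^2-\|x_j\|^2)+\|\theta_j\|^2-2\ip{Wx_j}{\theta_j}\Big).
\end{equation}
The summands are independent and centered. Also, $DT$ is the sum of their first terms over the indices with $\rho_j<1/2$. Hence
\begin{equation}\label{eq:cross}
\E[T_+(\Eo-\hEo)]=\E[T_+^2]+\frac1D\sum_{j:\,\rho_j<1/2}\E\big[T_+\big(\|\theta_j\|^2-2\ip{Wx_j}{\theta_j}\big)\big].
\end{equation}
Note that $\E[T_+]>0$, since $T>0$ when $x$ is close to $0$.

Fix $j$ with $\rho_j<1/2$ and $\theta_j\ne0$. Given the other components, $T_+$ is a nonincreasing function of $\|x_j\|$. By symmetry about the axis $\theta_j$, $\E[T_+x_j]=t_j\E[T_+]\theta_j$ for some real $t_j$. Reflect $x_j$ in the hyperplane orthogonal to $\theta_j$. This leaves $T_+$ unchanged, and the density is larger on the side of $\theta_j$, so $t_j\ge0$. Now reflect the noise $x_j-\theta_j$ instead. This leaves the density unchanged, and $T_+$ is smaller when the noise lies on the side of $\theta_j$, so $t_j\le1$.

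The $j$-th expectation in \eqref{eq:cross} thus equals $\E[T_+]\,\|\theta_j\|^2(1-2\rho_jt_j)$, which is nonnegative. Expanding the square gives \eqref{eq:gain}, with equality in the first inequality if these $\theta_j$ vanish.

In the latter case, \eqref{eq:blocks} shows that the contribution of $\QQ_-$ to $\Eo-\hEo$ is exactly $T$. Moreover, $T=\sum_i\lambda_i(1-Z_i^2)$, where the $Z_i$ are independent standard Gaussian variables. There is one weight $\lambda_i=\gamma(1-2\re W(\pp))/(D|H(\pp)|^2)>0$ for each $\pp\in\QQ_-$. This gives $\E[T^2]=2\lambda_*^2$, with $\lambda_*=(\sum_i\lambda_i^2)^{1/2}$.

It remains to compare $T$ with $T_*=\lambda_*(1-Z^2)$. We use a standard interpolation between infinitely divisible laws, in the spirit of \cite{HPS98}. The variable $\lambda(1-Z^2)$ has no Gaussian part, and its L\'evy measure is $(2|u|)^{-1}e^{-|u|/(2\lambda)}du$ on $u<0$. Multiplied by $u^2$, this measure is $2\lambda^2$ times the law of $-2\lambda Y$, where $Y$ has density $ye^{-y}$ on $y>0$.

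Let $X$ and $X^*$ be independent L\'evy processes, distributed at time $1$ as $T$ and $T_*$, and let $T_t=X_t+X^*_{1-t}$. Let $f$ be smooth, with $f''$ bounded and nondecreasing and $f'''$ bounded. By Taylor's formula,
\[
\E[f(T_t+u)-f(T_t)-uf'(T_t)]=u^2\Psi_t(u),\qquad
\Psi_t(u)=\int_0^1(1-v)\,\E[f''(T_t+vu)]\,dv,
\]
and $\Psi_t$ is nondecreasing. The generators of the two centered processes then give
\[
\frac{d}{dt}\E[f(T_t)]=\sum_i2\lambda_i^2\,\E\big[\Psi_t(-2\lambda_iY)-\Psi_t(-2\lambda_*Y)\big]\ge0,
\]
because $\lambda_i\le\lambda_*$. So $\E[f(T)]\ge\E[f(T_*)]$. Applying this to mollifications of $u\mapsto u_+^2$, we get $\E[T_+^2]\ge\lambda_*^2\,\E[(1-Z^2)_+^2]$, which is \eqref{eq:c0}. If $\QQ_-$ has one element, $T$ has the law of $T_*$, and equality holds.

\section{Proof of Proposition \ref{p:let}}\label{a:let}
Grouping the indices which share the same nonzero vector $\pm u_\ell/t_\ell$, we can write
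\[
\widehat s(x)=Wx+\sum_{j\ge1}\ip{v_j}{x}\,e^{-\ip{v_j}{x}^8}c_j ,
\]
where $W$ is linear and the $v_j$ are nonzero and distinct up to sign. The number $\ip{v_j}{\Sigma c_j}$ is $\gamma$ times the sum of $\beta_\ell\overline\gamma_\ell$ over the $j$-th group. By hypothesis, it is nonzero for some $j$.

Suppose that $\hEo$ is admissible, and let $m$ be the mixture given by Proposition~\ref{p:bayes}(i). Inequality \eqref{eq:coerc} holds for any mixture, and here its left-hand side is zero. So $\|\nabla\log m\|\le C(1+\|x\|)$, and $m(x)\le Ce^{C\|x\|^2}$. For real $x$ and $x'$, the integral defining $m$ gives $|m(x+\imath x')|\le m(x)\exp(\ip{x'}{\Sigma^{-1}x'}/2)$. Hence $m$ and its derivatives are entire functions of order at most two.

The equation $\cL^*m=0$ reads
\begin{equation}\label{eq:borel}
A_0=\sum_{j\ge1}A_j\,e^{-\ip{v_j}{x}^8},\qquad
A_j=\ip{v_j}{\Sigma c_j}\big(1-8\ip{v_j}{x}^8\big)m+\ip{v_j}{x}\ip{\Sigma c_j}{\nabla m},
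\end{equation}
where $A_0=\frac12\tr(\Sigma^2\nabla^2m)-\dv(m\,\Sigma(W-\mathrm{Id})x)$. All these coefficients have order at most two. We conclude by the classical argument of Borel on exponential sums.

Choose a real vector $v$ for which the numbers $\omega_j=\ip{v_j}{v}^8$ are positive and distinct, and restrict \eqref{eq:borel} to $x=tv$ with $t\in\mathbb C$. Since $A_j(0)=\ip{v_j}{\Sigma c_j}m(0)$, some function $A_j(tv)$ with $j\ge1$ is not identically zero. Among such indices, take the one with the largest $\omega_j$. Then
\[
A_j(tv)=A_0(tv)\,e^{\omega_jt^8}-\sum_{i\ge1:\,\omega_i<\omega_j}A_i(tv)\,e^{(\omega_j-\omega_i)t^8}.
\]
The right-hand side tends to zero along the eight rays on which $t^8<0$. These rays delimit sectors of opening $\pi/4$, and $A_j(tv)$ has order less than four. By the Phragm\'en--Lindel\"of principle, it is bounded on $\mathbb C$. By Liouville's theorem, it is therefore identically zero, a contradiction.

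\begin{thebibliography}{99}
\bibitem{Stein81} C. Stein, ``Estimation of the mean of a multivariate normal distribution,'' \emph{Ann. Statist.}, vol. 9, 1981.
\bibitem{DJ95} D. L. Donoho and I. M. Johnstone, ``Adapting to unknown smoothness via wavelet shrinkage,'' \emph{J. Amer. Statist. Assoc.}, vol. 90, 1995.
\bibitem{BL07} T. Blu and F. Luisier, ``The SURE-LET approach to image denoising,'' \emph{IEEE Trans. Image Process.}, vol. 16, 2007.
\bibitem{Eldar09} Y. C. Eldar, ``Generalized SURE for exponential families: Applications to regularization,'' \emph{IEEE Trans. Signal Process.}, vol. 57, 2009.
\bibitem{PBC09} J.-C. Pesquet, A. Benazza-Benyahia, and C. Chaux, ``A SURE approach for digital signal/image deconvolution problems,'' \emph{IEEE Trans. Signal Process.}, vol. 57, 2009. arXiv:0810.4807.
\bibitem{GEE11} R. Giryes, M. Elad, and Y. C. Eldar, ``The projected GSURE for automatic parameter tuning in iterative shrinkage methods,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 30, 2011.
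\bibitem{Lucka18} F. Lucka, K. Proksch, C. Brune, N. Bissantz, M. Burger, H. Dette, and F. W\"ubbeling, ``Risk estimators for choosing regularization parameters in ill-posed problems: Properties and limitations,'' arXiv:1701.04970.
\bibitem{BZ21} P. C. Bellec and C.-H. Zhang, ``Second-order Stein: SURE for SURE and other applications in high-dimensional inference,'' \emph{Ann. Statist.}, vol. 49, 2021.
\bibitem{FW12} D. Fourdrinier and M. T. Wells, ``On improved loss estimation for shrinkage estimators,'' \emph{Statist. Sci.}, vol. 27, pp. 61--81, 2012.
\bibitem{Johnstone88} I. M. Johnstone, ``On inadmissibility of some unbiased estimates of loss,'' in \emph{Statistical Decision Theory and Related Topics IV}, vol. 1. Springer, 1988, pp. 361--379.
\bibitem{Lele93} C. Lele, ``Admissibility results in loss estimation,'' \emph{Ann. Statist.}, vol. 21, pp. 378--390, 1993.
\bibitem{LB89} K. L. Lu and J. O. Berger, ``Estimation of normal means: Frequentist estimation of loss,'' \emph{Ann. Statist.}, vol. 17, pp. 890--906, 1989.
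\bibitem{FS03} D. Fourdrinier and W. E. Strawderman, ``On Bayes and unbiased estimators of loss,'' \emph{Ann. Inst. Statist. Math.}, vol. 55, 2003.
\bibitem{NW15} R. Narayanan and M. T. Wells, ``Improved loss estimation for the lasso: A variable selection tool,'' \emph{Sankhy\=a B}, vol. 77, 2015.
\bibitem{MS19} T. Matsuda and W. E. Strawderman, ``Improved loss estimation for a normal mean matrix,'' \emph{J. Multivariate Anal.}, vol. 169, 2019.
\bibitem{Matsuda24} T. Matsuda, ``Inadmissibility of the corrected Akaike information criterion,'' arXiv:2211.09326.
\bibitem{Cohen66} A. Cohen, ``All admissible linear estimates of the mean vector,'' \emph{Ann. Math. Statist.}, vol. 37, 1966.
\bibitem{Brown71} L. D. Brown, ``Admissible estimators, recurrent diffusions, and insoluble boundary value problems,'' \emph{Ann. Math. Statist.}, vol. 42, pp. 855--903, 1971.
\bibitem{Stein55} C. Stein, ``A necessary and sufficient condition for admissibility,'' \emph{Ann. Math. Statist.}, vol. 26, 1955.
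\bibitem{Sacks63} J. Sacks, ``Generalized Bayes solutions in estimation problems,'' \emph{Ann. Math. Statist.}, vol. 34, 1963.
\bibitem{Blyth51} C. R. Blyth, ``On minimax statistical decision procedures and their admissibility,'' \emph{Ann. Math. Statist.}, vol. 22, 1951.
\bibitem{Gribonval11} R. Gribonval, ``Should penalized least squares regression be interpreted as maximum a posteriori estimation?'' \emph{IEEE Trans. Signal Process.}, vol. 59, 2011.
\bibitem{BC17} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed. Springer, 2017.
\bibitem{HPS98} C. Houdr\'e, V. P\'erez-Abreu, and D. Surgailis, ``Interpolation, correlation identities, and inequalities for infinitely divisible variables,'' \emph{J. Fourier Anal. Appl.}, vol. 4, 1998.
\end{thebibliography}

\end{document}
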